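# A Short Proof of Modular Learning for Deep Causal Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023) showed that a deep causal generative model with latent confounders can be trained one module at a time: if every stage converges, the model reproduces the observational distribution and every causal query identifiable from it. Their proof relies on c-component factorization, do-calculus, and an induction along the training order. We derive the theorem from a single lemma. If two models agree on the joint distribution of a module and its parents, then the module can be moved from one model into the other without changing the receiving model's observational distribution. The lemma is proved by tossing two fair coins and computing a variance. The argument uses only basic properties of conditional expectation. It needs neither densities nor positivity, and it applies to every training order.

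## 1. Introduction

Neural generators wired according to a causal graph can sample from interventional and counterfactual distributions, even when some variables are images. Training all the generators at once is difficult, so one would like to train them in groups and reuse pre-trained networks. This requires a guarantee that separately trained groups work correctly together.

Consider the front-door graph $S\to X\to D$, $S\leftrightarrow D$, which Rahman & Kocaoglu (2023) use for symptoms, an X-ray image, and a diagnosis. During training, the image generator receives symptoms from the dataset. In the finished model it receives them from another network, which shares hidden noise with the diagnosis network. We need to know that a generator that passed its test in the first setting can be trusted in the second.

Kocaoglu et al. (2018) arranged generators along causal graphs without confounders, and Xia et al. (2021) treated confounded graphs by joint training. Rahman & Kocaoglu (2023, Theorem 3.4) gave the guarantee for their modular algorithm, WhatIfGAN. They start from the c-component factorization of Tian & Pearl (2002) and extend it to intervened subgraphs using do-calculus. They then recover each module's factor by dividing by the factors matched at earlier stages. Their conference version (2024) is built on the same factorization. That route can be shortened by quoting Tian and Pearl's formulas for recovering c-factors, but the work then sits in the citation, and ratios of probabilities are still needed. For continuous variables, such manipulations require care with null sets (see Chen, 2026).

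Related work bounds the distance between two models by local distances. Daskalakis & Pan (2017) and Ding et al. (2021) do so without confounders. Acharya et al. (2018) allow confounders and compare local interventional distributions.

In this paper, we treat a module and the rest of the model as two parties who exchange messages, and we borrow three ideas:

- Independent parties remain independent given their conversation (Maurer, 1993; Ahlswede & Csiszár, 1993). In causal terms, this is an instance of d-separation.
- If a private-coin conversation has the same distribution on inputs $00$ and $11$, then it has that distribution on the mixed inputs too. This is the zero-distance case of the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004).
- Components can be replaced one at a time, as in the hybrid argument of Goldwasser & Micali (1984).

Our contribution is to reduce modular training to these ideas, in a form that needs no densities. We prove each of them where it is used. The complete proof is in Appendix A.

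## 2. Background

Fix a directed acyclic graph on variables $\mathcal V=\{V_1,\dots,V_n\}$, numbered in topological order. Variables take values in standard Borel spaces, such as finite sets or $\mathbb R^d$, and all functions are measurable. For $H\subseteq\mathcal V$, let $Pa(H)$ be the set of variables outside $H$ that have a child in $H$.

**Definition 2.1 (Model and structural causal model).** A *model* consists of equations
$$V_i=f_i(Pa(V_i),\varepsilon_i),\qquad i=1,\dots,n,$$
and a joint distribution for the noises $(\varepsilon_1,\dots,\varepsilon_n)$, which may be dependent.

Let $G$ be the directed graph together with some bi-directed edges. In a *structural causal model (SCM)* with graph $G$ (Pearl, 2009), $\varepsilon_i$ consists of a private noise and one confounder for each bi-directed edge at $V_i$. Each confounder is shared by the two ends of its edge, and all private noises and confounders are mutually independent. The *c-components* of $G$ are the connected components of its bi-directed part.

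**Definition 2.2 (Identifiability).** An interventional or counterfactual query $\mathcal K$ is *identifiable* from $P(\mathcal V)$ if it has the same value in all SCMs with graph $G$ and observational distribution $P(\mathcal V)$.

**Deep causal generative models.** A *deep causal generative model (DCM)* is an SCM with graph $G$ whose functions are neural networks, one for each variable. Its noise distribution is fixed, and training changes only the networks. The intervention $\mathrm{do}(W=w)$ replaces the equations of $W$ by the constants $w$.

## 3. Modular Training by Exchange

### 3.1. Modular Training

Let $P$ be the distribution of the true SCM. Modular training partitions $\mathcal V$ into *h-nodes* $H_1,\dots,H_m$, each a union of c-components, which we list in training order. Stage $k$ chooses an auxiliary set $\mathcal A_k\subseteq\mathcal V\setminus H_k$. Write
$$S_k=H_k\cup\mathcal A_k,\qquad W_k=Pa(S_k).$$
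The stage draws $W_k$ from the data, generates $S_k$, and updates only the networks of $H_k$.

**Definition 3.1 (Convergence).** Let $\mathbb G^k$ be the DCM at the end of stage $k$, and let $Q^k$ denote its distributions. Stage $k$ *converges* if
$$Q^k\big(S_k\mid \mathrm{do}(W_k=w)\big)=P(S_k\mid W_k=w)\quad\text{for $P$-almost every }w. \tag{1}$$

This is the meaning of convergence in Rahman & Kocaoglu (2023, Equations 2, 10 and 20). Their Algorithm 2 obtains the partition and the order from an auxiliary graph, called the $\mathcal H$-graph. It takes $\mathcal A_k$ to be a smallest set of ancestors of $H_k$ for which rule 2 of do-calculus gives $P(S_k\mid\mathrm{do}(W_k))=P(S_k\mid W_k)$. We allow any partition into unions of c-components, any order, and any auxiliary sets, so their algorithm is a special case.

### 3.2. Exchanging Modules

In the front-door graph, the first stage matches $P(S,X)$ and the second matches $P(S,X,D)$. Begin with the *true* SCM and replace its image mechanism by the trained generator. This preserves the observational distribution, because the generator has matched the distribution of $X$ and its parent. Next, replace the mechanisms of $S$ and $D$ together. They too have matched the joint distribution of themselves and their parent, and the result is the trained DCM.

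The second replacement is the one that needs an argument, since $X$ is both a child and a parent of the pair $\{S,D\}$. What makes it valid is that the pair shares no noise with $X$.

**Definition 3.2 (Module and exchange).** A set $H\subseteq\mathcal V$ is a *module* of a model if the noise blocks $\varepsilon_H$ and $\varepsilon_{\mathcal V\setminus H}$ are independent. Suppose $H$ is a module of both $\mathcal M$ and $\mathcal M'$. The model $\mathcal M[H\leftarrow\mathcal M']$ takes its equations and noise distribution from $\mathcal M'$ on $H$ and from $\mathcal M$ elsewhere, with the two noise blocks independent.

In an SCM with graph $G$, every union of c-components is a module. Lemma A.1 shows that an exchange preserves the observational distribution whenever the two models agree on the distribution of $H\cup Pa(H)$. One exchange per h-node then gives the theorem, which we prove in Appendix A.2.

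**Theorem 3.3 (Rahman & Kocaoglu, 2023, Theorem 3.4).** *Let $\mathcal M_1$ be the true SCM, with graph $G$ and distribution $P$. Suppose every stage of modular training converges, and let $\mathcal M_2$ be the resulting DCM, with distribution $Q$. Then*

*(i) $P(\mathcal V)=Q(\mathcal V)$;*

*(ii) $\mathcal K_{\mathcal M_1}=\mathcal K_{\mathcal M_2}$ for every interventional or counterfactual query $\mathcal K$ identifiable from $P(\mathcal V)$.*

## 4. Examples

**Shared noise cannot be split.** Take the graph $X\leftrightarrow Y$ with $X=Y=U$, where $U$ is a fair bit. Replacing only $X$ by its counterpart in an independent copy of the model makes $X$ and $Y$ independent. The module assumption therefore cannot be dropped from Lemma A.1.

**Auxiliary variables may be trained later.** Take $X\to Z_1\to Z_2\to Y$ with $X\leftrightarrow Y$. The $\mathcal H$-graph has an edge $H_s\to H_t$ when rule 2 fails for $H_t$ and its parents in $H_s$. Here its only edge is $\{Z_2\}\to\{X,Y\}$, while the auxiliary set of $\{X,Y\}$ is $\{Z_1,Z_2\}$. The order $\{Z_2\},\{X,Y\},\{Z_1\}$ is thus permitted, although it uses the network of $Z_1$ before training it.

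The original induction takes the auxiliary mechanisms to be matched already, whereas our proof makes no assumption about them. A poor order may prevent a stage from converging, but it cannot invalidate a stage that did converge.

## 5. Conclusion

Modular training is correct because each converged stage produces a module that can replace the true one. This can be proved without c-factors, do-calculus, or the $\mathcal H$-graph. The proof covers distributions without densities, such as those of generators with low-dimensional noise. Since it uses only independence between the noise blocks of different h-nodes, it also covers confounders with more than two children.

## 6. Limitations and Future Work

Like the original theorem, our result assumes a known graph and exact convergence to the population distributions. We do not show that adversarial training attains (1), and we give no finite-sample bound. A quantitative exchange lemma for the Wasserstein losses used in practice would be a useful next step.

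## A. Theoretical Analysis

Recall that $\alpha$ and $\beta$ are independent given $Z$, written $\alpha\perp\beta\mid Z$, exactly when $\mathbb E[g(\beta)\mid\alpha,Z]$ is a function of $Z$ for every bounded $g$. This relation is symmetric in $\alpha$ and $\beta$. Identities between random variables are meant almost surely.

### A.1. Exchanging One Module

**Lemma A.1 (Exchange).** *Let $H$ be a module of both $\mathcal M$ and $\mathcal M'$. If $T=H\cup Pa(H)$ has the same distribution in $\mathcal M$ and $\mathcal M'$, then $\mathcal V$ has the same distribution in $\mathcal M$ and $\mathcal M[H\leftarrow\mathcal M']$.*

*Proof.* Independently draw the noises of both models and two fair bits $a,b$. Generate $\mathcal V$ by letting $a$ select the equations and noise used on $H$, and letting $b$ select those used elsewhere, where $0$ selects $\mathcal M$ and $1$ selects $\mathcal M'$. The outcomes $(a,b)=(0,0)$, $(1,1)$ and $(1,0)$ give $\mathcal M$, $\mathcal M'$ and $\mathcal M[H\leftarrow\mathcal M']$, respectively. It therefore suffices to show that $a$ is independent of $(\mathcal V,b)$.

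Let $\alpha$ consist of $a$ and both models' noises on $H$. Let $\beta$ consist of $b$ and both models' noises outside $H$. Since $H$ is a module of both models, $\alpha$ and $\beta$ are independent.

*Step 1: $\alpha\perp\beta\mid T$.* List $T$ in topological order as $T_1,T_2,\dots$. If $T_j\in H$, then $T_j$ is a function of $(\alpha,T_{<j})$, because its parents lie in $T$. Every variable outside $H$ is a function of $\beta$ and the earlier variables of $H$, by successive substitution in the equations outside $H$. So if $T_j\notin H$, then $T_j$ is a function of $(\beta,T_{<j})$.

Suppose $\alpha\perp\beta\mid T_{<j}$, which holds for $j=1$. If $T_j$ is a function of $(\alpha,T_{<j})$, then for every bounded $g$,
$$\mathbb E[g(\beta)\mid\alpha,T_{\le j}]=\mathbb E[g(\beta)\mid\alpha,T_{<j}]=\mathbb E[g(\beta)\mid T_{<j}].$$
This is a function of $T_{\le j}$, so $\alpha\perp\beta\mid T_{\le j}$. The other case is symmetric, and induction completes the step.

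*Step 2: $T$ reveals nothing about $a$.* Put $x=\Pr(a=1\mid T)$ and $y=\Pr(b=1\mid T)$. The events $a=b=1$ and $a=b=0$ are equally likely, and by hypothesis $T$ has the same distribution given either one. They are therefore equally likely given $T$. By Step 1, this says
$$xy=(1-x)(1-y),\qquad\text{that is,}\qquad y=1-x.$$
Consequently,
$$\mathbb E\big[(x-\tfrac12)^2\big]=\tfrac14-\mathbb E[xy]=\tfrac14-\Pr(a=b=1)=0,$$
so $x=\tfrac12$.

The two steps give $\Pr(a=1\mid T,\beta)=x=\tfrac12$. Thus $a$ is independent of $(T,\beta)$, and hence of $(\mathcal V,b)$, which is a function of $(T,\beta)$. ∎

### A.2. Correctness of Modular Training

*Proof of Theorem 3.3.* Let $\mathcal R_k$ be the model sampled at the end of stage $k$. It is $\mathbb G^k$ with the equations of $W_k$ replaced by a joint draw from $P(W_k)$, independent of all other noise. The set $H_k$ is a union of c-components and is disjoint from $W_k$, so it is a module of $\mathcal R_k$. Its equations and noise distribution are those of $\mathcal M_2$, because later stages do not change them. By (1), the distribution of $S_k\cup W_k$ in $\mathcal R_k$ agrees with $P$. The same then holds for its subset $H_k\cup Pa(H_k)$.

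For $0\le k\le m$, let $\mathcal B_k$ take its equations and noises from $\mathcal M_2$ on $H_1,\dots,H_k$ and from $\mathcal M_1$ on the remaining h-nodes, with the $m$ noise blocks independent. These blocks are already independent in $\mathcal M_1$ and in $\mathcal M_2$, so
$$\mathcal B_0=\mathcal M_1,\qquad \mathcal B_k=\mathcal B_{k-1}[H_k\leftarrow\mathcal R_k],\qquad \mathcal B_m=\mathcal M_2.$$
If $\mathcal B_{k-1}$ has distribution $P(\mathcal V)$, then it agrees with $\mathcal R_k$ on the distribution of $H_k\cup Pa(H_k)$. By Lemma A.1, $\mathcal B_k$ also has distribution $P(\mathcal V)$. Induction on $k$ proves (i).

The SCMs $\mathcal M_1$ and $\mathcal M_2$ thus have the same graph and the same observational distribution. Part (ii) follows from Definition 2.2. ∎
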